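# The Cost of Boundary Heating in the Penrose–Fife Phase-field Model

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 35K59, 49K20, 80A22, 93C20.

*Keywords.* Boundary control, state constraints, phase-field models, very fast diffusion.

**Abstract.** For the three-dimensional Penrose–Fife model with heat flux $\nabla(1/T)$ and a Robin condition for $T$, we find the exact asymptotics of the smallest control amplitude, heating rate and temperature ceiling that allow a large amount of heat to enter through the boundary in a fixed time. The $L^p$-cost is determined up to an absolute factor.

## 1 Introduction

This article is concerned with boundary heating for the Penrose–Fife system [10]

$$\phi_t=\Delta\phi-s_0'(\phi)-\frac{\lambda(\phi)}T, \tag{1}$$

$$T_t=-\Delta\Big(\frac1T\Big)-\lambda(\phi)\phi_t+v, \tag{2}$$

for an order parameter $\phi$ and an absolute temperature $T$. The equations hold in $Q=\Omega\times(0,t^*)$, and the bounded domain $\Omega\subset\mathbb R^3$ has a $C^\infty$ boundary $\Gamma$. With $\Sigma=\Gamma\times(0,t^*)$, the side conditions are

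$$\partial_nT=w-T,\quad \partial_n\phi=0\quad\text{on }\Sigma,\qquad (\phi,T)|_{t=0}=(\phi_0,T_0). \tag{3}$$

The outside temperature $w$ is the control, and the source $v$ is fixed.

Optimal control of this system goes back to Sprekels and Zheng [14]. Horn, Sokolowski and Sprekels [6] obtained optimality conditions under a bound on $|w_t|$ and pointwise bounds on the state, with the $L^2$-norm of $w$ entering the cost. A different heat flux, linear at high temperatures, is treated in [3]. In these papers the bounds are given data. We ask how large they have to be if the body is to absorb the heat $q$ per unit boundary area.

Under the assumptions below, we show that, as $q\to\infty$, the least possible values of $\max T$ and $\max w$ are asymptotically equal to

$$M=G\sqrt{\frac{\pi}{t^*}}\;q\,e^{q^2/(4t^*)}\qquad\text{and}\qquad R=\frac{\pi G^2}{2(t^*)^2}\;q^3e^{q^2/(2t^*)}, \tag{4}$$

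respectively. Here

$$G=\exp\Big(\frac1{|\Gamma|}\int_\Gamma\log T_0\Big)$$

is the geometric mean of the initial surface temperature. The potential, the latent heat, the source and the curvature of $\Gamma$ do not appear in (4), even in the constant factors. We also bound the interior temperature independently of $w$.

Related results are known for the scalar equation $T_t=\operatorname{div}(T^{m-1}\nabla T)$, where (2) corresponds to $m=-1$. Díaz and Ramos [5] found an obstruction to approximate controllability for $0<m<1$, and Bonforte and Vázquez [2] proved local upper bounds for all $m<1$. Short-time heat content for $0<m<1$ is studied in [11]. For solutions with infinite boundary values we refer to [17], and to [8] for the range $m<-1$, in which the heat content stays finite. Upper bounds for an insulated Penrose–Fife system are proved in [12]. In view of these results, some obstruction to heating is to be expected. However, we know of no earlier result like (4), even for the scalar equation.

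We use the setting of [6]. Thus $\lambda(\phi)=a\phi+b$ with $a>0$, and one of the following holds:

- **(A)** $s_0\in C^3(\mathbb R)$, and $s_0''$ is bounded from below.
- **(B)** $s_0=\phi\log\phi+(1-\phi)\log(1-\phi)$, and $0<\phi_0<1$ on $\overline\Omega$.

The data satisfy $v\in H^2(0,t^*;L^2(\Omega))\cap H^1(0,t^*;H^2(\Omega))$ and

**(H1)** $\phi_0\in H^4(\Omega)$, and $\partial_n\phi_0=\partial_n\big(\Delta\phi_0-s_0'(\phi_0)-\lambda(\phi_0)/T_0\big)=0$ on $\Gamma$.

**(H2)** $T_0\in H^3(\Omega)$, $T_0>0$ on $\overline\Omega$, and $w_0:=\partial_nT_0+T_0>0$ on $\Gamma$.

We fix $0<\beta\le\min w_0$ and take the controls from

$$\mathcal W=\{w\in H^2(0,t^*;H^{3/2}(\Gamma)):\ w(\cdot,0)=w_0,\ w\ge\beta\}.$$

The following result is quoted from [6, Proposition 1] and rests on [7, 13].

**Proposition 1** *For each $w\in\mathcal W$, problem (1)–(3) has a unique solution with*

$$\phi\in C([0,t^*];H^4)\cap C^1([0,t^*];H^2)\cap C^2([0,t^*];L^2),$$

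$$T\in C([0,t^*];H^3)\cap C^1([0,t^*];H^1)\cap H^{4,2}(Q).$$

*On $\overline Q$ it satisfies $T>0$ and, in case* **(B)**, *$0<\phi<1$.*

By imbedding and interior Schauder estimates, the solution is classical in $\Omega\times(0,t^*]$, and $\nabla T$ is continuous on $\overline Q$.

Section 2 formulates the heating problem. Section 3 contains estimates that hold for all controls. Sections 4 and 5 give a necessary and a sufficient condition for a control to deliver the heat $q$. The main theorem follows in Section 6.

## 2 The Heating Problem

Let $\Lambda'=\lambda$, and put

$$u=\frac1T,\qquad f=v-\Lambda(\phi)_t,\qquad g=T_0+\int_0^tf\,ds .$$

Then $T_t=-\Delta u+f$, and the inward heat flux on $\Gamma$ is

$$j=-\partial_nu=wu^2-u .$$

The mean heat absorbed per unit area is therefore

$$h(w)=\frac1{|\Gamma|}\int_\Sigma j=\frac1{|\Gamma|}\int_\Omega(T-g)(x,t^*)\,dx. \tag{5}$$

**Heating Problem (HP)**

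Given $q>0$, minimize one of the quantities $\max_{\overline Q}T$, $\|w_t\|_{L^\infty(\Sigma)}$, $\|w\|_{L^p(\Sigma)}$ over

$$\mathcal W_q=\{w\in\mathcal W:\ h(w)\ge q\}.$$

**Remarks:**

- The first two quantities are the ones bounded by the temperature ceiling and the rate constraint in [6]. The third, with $p=2$, gives the boundary term of the cost used there.
- By Proposition 2 below, the other state constraints of [6] can be chosen so that they hold for every $w\in\mathcal W$.
- Changing $q$ by an amount of order $1/q$ changes (4) by a constant factor. Hence $h(w)$ must be estimated with an error $o(1/q)$, although the latent heat released in the body is of order one.

We will use the parameters

$$k=\frac q{2t^*},\qquad r_q=\frac{e^{-k^2t^*}}{Gk^2\sqrt{4\pi t^*}},\qquad\text{so that}\qquad M=\frac1{kr_q},\quad R=kM^2. \tag{6}$$

Let $d$ be the distance to $\Gamma$, let $\Omega_r=\{x\in\Omega:d<r\}$, and let $x'\in\Gamma$ be the point nearest to $x$. All layers $\Omega_r$ will be so thin that $d$ and $x'$ are smooth in them. The norm of $L^2(\Omega)$ is $\|\cdot\|$.

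Constants $C$ never depend on $w$ or $q$. Unless stated otherwise, $o(\cdot)$ and $\sim$ refer to $q\to\infty$ with the auxiliary parameters fixed, and are uniform in $w$, $x$ and $t$.

Finally, as in the theory of the porous medium equation [16], we introduce the potential $\zeta$ by

$$-\Delta\zeta=T-g\ \text{ in }\Omega,\qquad\zeta=0\ \text{ on }\Gamma .$$

The function $u-\zeta_t$ is harmonic and has positive boundary values. Thus, for every control,

$$\zeta_t\le u,\qquad \zeta(\cdot,0)=0. \tag{7}$$

## 3 Estimates Independent of the Control

**Proposition 2** *For all $w\in\mathcal W$ and $p<\infty$,*

$$u+|\phi|+|s_0'(\phi)|+|\nabla\phi|\le C,\qquad |g-T_0|\le C\sqrt t,\qquad \|f\|_{L^p(Q)}\le C_p .$$

**Proof:** *Step 1:* Multiplying (1) by $\phi_t$ and (2) by $-u$, we obtain

$$\frac d{dt}\int_\Omega\Big(\tfrac12|\nabla\phi|^2+s_0(\phi)-\log T\Big)+\|\phi_t\|^2+\|\nabla u\|^2+\int_\Gamma(wu^3-u^2)=-\int_\Omega uv .$$

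Here $wu^3-u^2\ge u^2-C$ and $s_0(\phi)\ge-C(1+\phi^2)$.

To bound the logarithm, let $-\Delta z=1$ with $z|_\Gamma=0$. By Hopf's lemma, $\log z$ is integrable. Since $\log T\le zT-\log z$ and $\int_\Omega z(T-g)=\int_\Omega\zeta$, (7) gives

$$\int_\Omega\log T(t)\le C(1+\|\phi(t)\|^2)+\int_0^t\!\!\int_\Omega u .$$

We also have $\|\phi(t)\|^2\le C+\int_0^t(\varepsilon\|\phi_t\|^2+C_\varepsilon\|\phi\|^2)$. Gronwall's lemma now bounds $u$ in $L^2(0,t^*;H^1)$.

In case **(A)**, the function $\chi=(1+\phi^2)^{1/2}$ satisfies $\chi_t-\Delta\chi\le C(1+u)\chi$. The Neumann heat semigroup yields

$$\|\chi(t)\|_{L^\infty}\le C+C\int_0^t(t-s)^{-1/4}(1+\|u(s)\|_{L^6})\|\chi(s)\|_{L^\infty}\,ds .$$

We square this and apply the Cauchy–Schwarz and Gronwall inequalities to get $|\phi|\le C$. In case **(B)** this bound is already known.

*Step 2:* Let $p\ge3$ and $Q_t=\Omega\times(0,t)$. We have $\|s_0'(\phi)\|_{L^p(Q_t)}\le C(1+\|u\|_{L^p(Q_t)})$. This is clear in case **(A)**, and in case **(B)** it follows by testing (1) with $|s_0'(\phi)|^{p-2}s_0'(\phi)$. By parabolic $L^p$-regularity,

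$$\|\phi\|_{W^{2,1}_p(Q_t)}+\|f\|_{L^p(Q_t)}\le C(1+\|u\|_{L^p(Q_t)}). \tag{8}$$

Testing (2) with $-u^{p-1}$ and using $w\ge\beta$, we find

$$\int_\Omega u^{p-2}(t)+\int_0^t\|\nabla u^{p/2}\|^2\le C+C\int_{Q_t}u^p .$$

Moreover,

$$\int_\Omega u^p\le\varepsilon\|\nabla u^{p/2}\|^2+C_\varepsilon\Big(\int_\Omega u\Big)^p,\qquad \Big(\int_\Omega u\Big)^p\le C\|u\|^2\int_\Omega u^{p-2}.$$

By Step 1 and Gronwall's lemma, $u$ is bounded in every $L^p(Q)$. The assertions on $f$, $\nabla\phi$ and $g$ follow from (8) and the imbedding of $W^{2,1}_p$ for $p>5$.

*Step 3:* For $l\ge\max\{1,1/\beta,\max T_0^{-1}\}$, we test (2) with $-u^2(u-l)_+$. This gives

$$\tfrac12\tfrac d{dt}\|(u-l)_+\|^2+\|\nabla(u-l)_+\|^2\le\int_\Omega u^2|f|\,(u-l)_+ .$$

Since $u^2f$ is bounded in $L^4(Q)$ and $4>5/2$, De Giorgi's iteration [9, Ch. II, §6] shows that $u\le C$. In case **(B)**, constants close to $0$ and $1$ are then barriers for (1), so $s_0'(\phi)$ is bounded. □

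We turn to upper bounds for $T$. For $P_0>0$ and $D=\sqrt\pi P_0$, let $P$ be the positive solution of $PP''=-\frac12$ on $(0,2D)$ which vanishes at both ends and has its maximum $P_0$ at $D$. It satisfies

$$P'^2=\log\frac{P_0}P,\qquad P(1+P'^2)\le P_0,\qquad P(\rho)\sim\rho\sqrt{\log(1/\rho)}\quad(\rho\to0). \tag{9}$$

**Proposition 3** *Let $0<\delta<1$ and $\vartheta(t)=(1+\delta)\sqrt{t+\delta}$. There are $P_0>0$ and $C_\delta$ with the following property. Let $w\in\mathcal W$ and $0\le\epsilon<D/2$. If $\epsilon>0$, assume that*

$$w\le\vartheta(t)P'(\epsilon)/P(\epsilon)^2\quad\text{on }\Sigma. \tag{10}$$

*Then $T\le C_\delta+\vartheta(t)/P(d+\epsilon)$ where $d\le D/2$, and $T\le C_\delta$ elsewhere.*

**Proof:** We have no uniform pointwise bound on $\phi_t$, so we eliminate it by considering

$$F=T+\frac1T+\Lambda(\phi).$$

From $u_t=u^2(\Delta u-f)$ and $\Delta u=-u^2\Delta T+2u^3|\nabla T|^2$ we get

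$$F_t-u^2\Delta F=-2u^3|\nabla T|^2+(1-u^2)v+u^2(\partial_t-\Delta)\Lambda(\phi).$$

By (1), $(\partial_t-\Delta)\Lambda(\phi)=-\lambda s_0'-\lambda^2u-a|\nabla\phi|^2$, which is bounded. Hence

$$F_t\le T^{-2}\big(\Delta F-2|\nabla T|^2/T\big)+C,\qquad |F-T|\le C. \tag{11}$$

Let $V=P(d+\epsilon)/\vartheta(t)$ and $\bar F=1/V$ in $\Omega_{2D-\epsilon}$. For small $P_0$ we have $F<\bar F$ at $t=0$. The barrier $\bar F$ is infinite on the inner edge of the layer, and also on $\Gamma$ if $\epsilon=0$.

Suppose that $F$ touches $\bar F$ for a first time. At the point of contact, $T\ge\sqrt\delta/P_0-C>1$. This point cannot lie on $\Gamma$, since there

$$\partial_nF=(1-u^2)(w-T)<w\le\partial_n\bar F .$$

At an interior contact point, $F_t\ge\bar F_t$, $\Delta F\le\Delta\bar F$, and $\nabla\bar F=(1-u^2)\nabla T+\nabla\Lambda(\phi)$. Thus $|\nabla T|\ge|\nabla\bar F|-C$, and

$$\frac{|\nabla T|^2}T\ge\frac{|\nabla\bar F|^2}{\bar F}-C\frac{|\nabla\bar F|^2}{\bar F^2}-C .$$

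Inserting this in (11) gives

$$\bar F_t\le(\bar F/T)^2\big(-\Delta V+C|\nabla V|^2\big)+C .$$

We multiply by $2\vartheta P$ and use $-\vartheta\Delta V=1/(2P)-P'\Delta d$ together with (9). The result is $(1+\delta)^2\le1+C'P_0$, where $C'$ depends on $\delta$ but not on $P_0$. This is false for small $P_0$.

Hence $F\le\bar F$ in the layer. The bound for $d\ge D/2$ follows from (11) and the maximum principle. □

## 4 A Necessary Condition

We need two classical tools. The first is the linearization of the one-dimensional equation [15, 1]. Let $X_t=X_{yy}$ and $X_y<0$. Define $y(\rho,t)$ by $X(y,t)=\rho$, and put $U(\rho,t)=-X_y(y(\rho,t),t)$. Then

$$y_\rho=-1/U,\qquad y_t=U_\rho,\qquad (1/U)_t=-U_{\rho\rho}. \tag{12}$$

The second is Kato's inequality. Let $\tilde u(d,t)>0$ be a smooth solution of the last equation in (12) for $0\le d\le r$. Put $\tilde T=1/\tilde u$ and $\tilde j=\tilde u_d(0,t)$. Then

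$$(T-\tilde T)_t=\Delta(\tilde u-u)+f-\tilde u_d\Delta d\quad\text{in }\Omega_r .$$

Let $\psi\ge0$ be Lipschitz, and suppose that $\psi(T-\tilde T)_+$ vanishes for $t=0$ and for $d=r$. Testing with $\psi\min\{1,(\tilde u-u)_+/\varepsilon\}$ and letting $\varepsilon\to0$, we obtain

$$\begin{aligned}\int_{\Omega_r}\psi(T-\tilde T)_+\Big|_{t^*}\le{}&\int_{\Sigma\cap\{T>\tilde T\}}\psi(j-\tilde j)+\int_0^{t^*}\!\!\int_{\Omega_r}\psi\,(|f|+C|\tilde u_d|)\\&+\int_0^{t^*}\!\!\int_{\Omega_r}\big(\psi_t(T-\tilde T)_+-\nabla\psi\cdot\nabla(\tilde u-u)_+\big).\end{aligned} \tag{13}$$

The next estimate limits the heat that can be stored outside a layer of thickness comparable to $r_q$.

**Proposition 4** *Fix $L>0$ and let $r=Lr_q$. For large $q$ and all $w\in\mathcal W$, we have $|\zeta(\cdot,t^*)|\le Cqr$ in $\Omega_r$, and*

$$\frac{\zeta(x,t^*)}r\le q+\frac1k\Big(1-\log\frac{L\,T_0(x')}G+o(1)\Big)\qquad\text{if }d(x)=r. \tag{14}$$

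**Proof:** *Step 1:* Fix $0<\delta<1$ and put $\kappa=\delta k$. Let $X$ be the heat evolution of

$$X(y,0)=\kappa^{-1}(e^{-\kappa y}-1)_+ .$$

The inequalities $\kappa X\le-X_y\le e^{-ky+k^2t}$ hold initially, and hence for all $t$. In the notation of (12),

$$\kappa\rho\le U\le e^{-ky+k^2t},\qquad y(\rho,0)=-\kappa^{-1}\log(1+\kappa\rho).$$

Define $Z(\rho,t)=\int_0^\rho(y(s,t)-y(s,0))\,ds$. Since $X$ is convex in $y$, it increases with $t$. Also $U(0+,t)=0$ for $t>0$. Therefore

$$Z_t=U,\qquad -Z_{\rho\rho}=\frac1U-\frac1{1+\kappa\rho},\qquad 0\le Z_\rho\le kt+\frac1k\log\frac1U+\rho. \tag{15}$$

In particular, $|\rho Z_{\rho\rho}|\le1/\kappa$, and so $|\rho Z_\rho-Z|\le\rho/\kappa$.

*Step 2:* Choose a smooth function $A=A(x')$ with $e^{-2\delta}T_0\le A\le e^{-\delta}T_0$ on $\Gamma$. Let $\bar u$ be the bound for $u$ from Proposition 2. In the layer $d\le2\bar u/\kappa$, set

$$\hat Z=(1+k^{-3})A^{-1}Z(Ad,t)-C_1ktd^2,\qquad \Theta=\frac A{U(Ad,t)}\le\frac1{\kappa d},$$

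where $C_1$ will be fixed below. For large $q$,

$$\hat Z_t\ge\frac1\Theta-C_1kd^2\ge\frac{\kappa d}2,\qquad \frac1{\hat Z_t}\le\Theta+2C_1kd^2\Theta^2\le\Theta+o(1). \tag{16}$$

We next estimate $\Delta\hat Z$. Since $\nabla A\cdot\nabla d=0$, the terms containing derivatives of $A$ are bounded by $C(|\rho Z_\rho-Z|+\rho^2|Z_{\rho\rho}|)=o(1)$. The curvature term $Z_\rho\Delta d$ is controlled by (15), and $\Delta(d^2)\ge1$. Using Proposition 2 for $g$, we find

$$g-\Delta\hat Z\ge(1+k^{-3})\Theta+T_0(x')-A+C_1kt-C\Big(\sqrt t+kt+\frac{\log^+\Theta}k\Big)-o(1),$$

with $C$ independent of $C_1$. Now $\sqrt t\le kt+1/k$ and $\log^+\Theta\le3\log k+k^{-3}\Theta$. We take $C_1=2C$. As $T_0(x')-A$ has a positive lower bound, (16) shows that

$$g-\Delta\hat Z>1/\hat Z_t\qquad\text{for large }q. \tag{17}$$

We claim that $\zeta\le\hat Z$. Both functions vanish for $t=0$ and on $\Gamma$. On the inner edge of the layer, $\hat Z\ge\bar ut\ge\zeta$ by (16) and (7). At a positive maximum of $\zeta-\hat Z$ we would thus have

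$$1/T\ge\zeta_t\ge\hat Z_t,\qquad T=g-\Delta\zeta\ge g-\Delta\hat Z .$$

This contradicts (17), and the claim follows.

*Step 3:* We use $e^{-s^2/(4t^*)}\le e^{-ks+k^2t^*}$ in the heat kernel representation of $X$. This gives

$$X(y,t^*)\le\frac{e^{-ky+k^2t^*}}{\sqrt{4\pi t^*}\,k(k-\kappa)}=\frac{Gr_q}{1-\delta}\,e^{-k(y-q)} .$$

Consequently,

$$y(\rho,t^*)\le q-\frac1k\log\frac{(1-\delta)\rho}{Gr_q}.$$

Averaging over $0<\rho<Ar$, we obtain for $d=r$

$$\frac{\hat Z(x,t^*)}r\le q+\frac1k\Big(1-\log\frac{(1-\delta)AL}G+o(1)\Big).$$

Since $\delta$ is arbitrary, (14) follows. As $Z$ increases with $\rho$, we also have $\zeta(\cdot,t^*)\le Cqr$ in $\Omega_r$. Finally, $-\Delta\zeta\ge-C$ implies $\zeta\ge-Cd$. □

**Proposition 5** *Fix $\alpha>1$ and $0<\theta<1$. Then every $w\in\mathcal W_q$ satisfies*

$$\frac{k^2}{|\Gamma|}\int_{\Sigma\cap\{T>M/\alpha\}}\Big(\frac{\alpha^2w}R-\theta\Big)_+\ \ge\ \log\alpha-o(1). \tag{18}$$

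**Proof:** Denote the left side by $I$. Take $L$ so large that $\theta_L=1-2\alpha/L\ge\theta$, and let $r=Lr_q$. In $\Omega_r$ we use the stationary solution

$$\tilde u=k(\alpha r_q+\theta_Ld).$$

On $\Gamma$ it has $\tilde T=M/\alpha$ and $\tilde j=\theta_Lk$.

For large $q$ we have $T_0<\tilde T$. Since $\log(1/r)\sim k^2t^*$, Proposition 3 with $\epsilon=0$ and arbitrary $\delta$ gives $u\ge(1-o(1))kr$ on $\{d=r\}$. On that surface $\tilde u=(1-\alpha/L)kr$, so $T<\tilde T$ there as well.

Thus (13) applies with $\psi=1$. On $\Sigma\cap\{T>\tilde T\}$ we have $j\le\alpha^2w/M^2=k\alpha^2w/R$. It follows that

$$\int_{\Omega_r}(T-\tilde T)_+\Big|_{t^*}\le\frac{|\Gamma|}k\,I+C(\sqrt r+kr). \tag{19}$$

Let $\chi=\min\{1,d/r\}$. At $t=t^*$, Green's formula, Proposition 4 and the definition of $G$ yield

$$\int_\Omega\chi(T-g)=\frac1r\int_{\{d=r\}}\zeta-\frac1r\int_{\Omega_r}\zeta\,\Delta d\le|\Gamma|\Big(q+\frac{1-\log L+o(1)}k\Big). \tag{20}$$

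Furthermore, $\int_\Omega(1-\chi)|g|\le Cr$, and

$$\frac k{|\Gamma|}\int_{\Omega_r}(1-\chi)\tilde T=\int_0^L\frac{1-s/L}{\alpha+\theta_Ls}\,ds+o(1)=\log\frac L\alpha-1+\varepsilon_L+o(1), \tag{21}$$

where $\varepsilon_L\to0$ as $L\to\infty$. Adding (19)–(21) and recalling (5), we arrive at

$$0\le k(h(w)-q)\le I-\log\alpha+\varepsilon_L+o(1).$$

Since $I$ does not depend on $L$, this proves (18). □

## 5 A Sufficient Condition

**Proposition 6** *Let $0<\mu<1/3$ and $c>(1+\mu)/(1-\mu)^2$. If $q$ is large, then every $w\in\mathcal W$ with*

$$w(x,t)\ge cR\,e^{-2\mu k^2(t^*-t)}\qquad\text{for }x\in\Gamma,\ q^{-5}\le t\le t^* \tag{22}$$

*belongs to $\mathcal W_q$.*

**Proof:** Choose $\mu_1\in(\mu,1/3)$ and $\sigma>0$ with $c>e^{4\sigma}(1+\mu_1)/(1-\mu_1)^2$. Let $d_0<1/e$ be a small constant, to be fixed in Step 3.

Consider a smooth $\eta\ge0$ supported in $\{d<d_0\}$, and a constant $A$ with $T_0\le A\le e^\sigma T_0$ on $\operatorname{supp}\eta$. We will prove that

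$$\int_\Sigma\eta j\ge q_A\int_\Gamma\eta-Cq^{-9/8},\qquad q_A=q+\frac1k\Big(2\sigma-\log\frac AG\Big). \tag{23}$$

Summing (23) over a finite partition of unity on $\Gamma$ then gives $h(w)\ge q+\sigma/k-Cq^{-9/8}\ge q$.

*Step 1:* We construct a comparison solution by the method of images (cf. [4]). We use the shifted time $\tau=t+q^{-5}$, with $\tau^*=t^*+q^{-5}$. The function

$$\Phi(y,\tau)=\frac1{\sqrt{4\pi\tau}}\int_0^\infty s\,e^{-(y+s)^2/(4\tau)}\,ds=\sqrt\tau\,\Phi(y/\sqrt\tau,1)$$

solves the heat equation and satisfies $\Phi\ge-y$ and $0<-\Phi_y<1$. Both $\Phi$ and $-\Phi_y$ are log-concave in $y$. As $y/\sqrt\tau\to\infty$,

$$\Big(\frac y{2\tau}\Big)^2\Phi\ \sim\ -\frac y{2\tau}\,\Phi_y\ \sim\ \Phi_{yy}=\frac{e^{-y^2/(4\tau)}}{\sqrt{4\pi\tau}}. \tag{24}$$

Let $\nu=\mu_1k$ and $B=e^{-\ell-\nu y+\nu^2\tau}$, where $\ell$ is chosen so that $B=\Phi$ at $(q_A,\tau^*)$. By (24), $\ell\sim(k-\nu)^2t^*$. Since $\mu_1<1/3$, for large $q$ we have

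$$B\le e^{-k^2t^*/4}\qquad\text{for }y\ge-A-1,\ \tau\le\tau^*. \tag{25}$$

The function $\log(\Phi/B)$ is concave in $y$, is positive at $y=0$, and tends to $-\infty$ as $y\to\infty$. It therefore has exactly one positive zero $S(\tau)$. This zero is simple, and $S(\tau^*)=q_A$.

Put $\gamma=S/(2\tau)$. By (25) and $\tau\ge q^{-5}$, we have $S/\sqrt\tau\to\infty$ uniformly. Hence (24) turns the equation $\Phi=B$ into

$$\tau(\gamma-\nu)^2+2\log\gamma=\ell+O(\log q).$$

This first shows that $\log\gamma=O(\log q)$. It then excludes $\gamma\le\nu$, because $\ell-\nu^2\tau^*\ge k^2t^*/4$. Thus

$$\gamma-\nu\sim(k-\nu)\sqrt{t^*/\tau},\qquad \gamma\ge(1-o(1))k,\qquad S(\tau)\le Cq\sqrt\tau. \tag{26}$$

Now let $X=(\Phi-B)/A$. The concave function $\log(-\Phi_y/(\nu B))$ is positive at $y=-A-1$ by (25), and at $y=S$ by (24) and (26). Hence $X_y<0$ between these points. Moreover $X(-A-1,\tau)\ge1$. So (12) provides a solution $\tilde u(d,t)$ for $0\le d\le d_0$, with

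$$Ad=\Phi-B,\qquad A\tilde u=-\Phi_y-\nu B\in(0,1). \tag{27}$$

In particular, $\tilde T>A\ge T_0$ on $\operatorname{supp}\eta$.

*Step 2:* We compare the boundary fluxes. Let $m(\tau)=B(S(\tau),\tau)$. On $\Gamma$, (24) and (26) give

$$\tilde u\sim\frac{(\gamma-\nu)m}A,\qquad \tilde j=S'=\frac{X_{yy}}{\tilde u}\sim\gamma+\nu,\qquad \frac{m'}m=\nu^2-\nu S'\le-\mu k^2 .$$

Also $m(\tau^*)=\Phi(q_A,\tau^*)\sim Ae^{-2\sigma}r_q$. The expression $(\gamma+\nu)/(\gamma-\nu)^2$ decreases in $\gamma>\nu$. Using (6), we conclude that

$$\tilde w:=\frac{\tilde j+\tilde u}{\tilde u^2}\le(1+o(1))\,e^{4\sigma}\frac{1+\mu_1}{(1-\mu_1)^2}\,R\,e^{-2\mu k^2(t^*-t)} .$$

Hence $\tilde w\le w$ for $t\ge q^{-5}$. Since $\tilde w\tilde u\ge1$, at these times $T\le\tilde T$ implies

$$j\ge\tilde wu^2-u\ge\tilde w\tilde u^2-\tilde u=\tilde j .$$

For $t<q^{-5}$ we use $j\ge-C$, $\tilde j>0$ and $S(2q^{-5})\le Cq^{-3/2}$. Altogether,

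$$\int_{\Sigma\cap\{T\le\tilde T\}}\eta(j-\tilde j)\ge-Cq^{-3/2},\qquad \int_0^{t^*}\tilde j\,dt\ge q_A-Cq^{-3/2}. \tag{28}$$

*Step 3:* On the set $\{T>\tilde T\}$ we use (13). The weight will discount the heat released in the body after a short initial period. Put

$$\xi=\log\frac1d,\qquad \tau_1=q^{-3/2},\qquad \omega=\min\big\{1,\ \xi\,(\tau_1/\tau)^{5/4}\big\},\qquad \psi=\eta\omega .$$

Where $\omega<1$ we have $\xi\le Cq^{15/8}$. Hence $\omega=1$ near $\Gamma$, and (25) gives $B=o(d)$ on $\{\omega<1\}$. By (27), on this set

$$\tilde u/d\le(1+o(1))\,|\Phi_y|/\Phi .$$

Scaling and (24) show that, for all $y$,

$$\tau(\Phi_y/\Phi)^2\le C+\tfrac98\log^+(\sqrt\tau/\Phi).$$

Since $\Phi\ge d\min T_0$, we can fix $d_0$, independently of $\eta$ and $A$, so that for large $q$

$$\tilde u^2\le\frac{5d^2\xi}{4\tau}\qquad\text{on }\{\omega<1\}. \tag{29}$$

On this set $\omega_t=-5\omega/(4\tau)$ and $\omega_{dd}=\omega/(d^2\xi)$. Furthermore, $(\tilde u-u)_+\le\tilde u^2(T-\tilde T)_+$. Thus (29) yields

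$$\omega_t(T-\tilde T)_++\omega_{dd}(\tilde u-u)_+\le0 .$$

The singular part of $\omega_{dd}$, located on the edge of $\{\omega<1\}$, is nonpositive.

We now integrate by parts in the last term of (13). The resulting boundary term is at most $C\int_\Sigma\tilde u$, which is exponentially small by Step 2 and (25). We obtain

$$-\int_{\Sigma\cap\{T>\tilde T\}}\eta(j-\tilde j)\le Cq^{-2}+C\int_0^{t^*}\!\!\int_{\Omega_{d_0}}\Big(\omega\,(1+|f|+|\tilde u_d|)+\tilde u\,|\omega_d|\Big). \tag{30}$$

*Step 4:* It remains to estimate the integral in (30). Let $\omega_0(\tau)=\min\{1,(\tau_1/\tau)^{5/4}\}$. Then $\omega\le\omega_0\xi$ and $|\omega_d|\le\omega_0/d$. By Proposition 2 and Hölder's inequality,

$$\iint\omega(1+|f|)\le C\|\omega_0\|_{L^{4/3}(0,\infty)}\le C\tau_1^{3/4}.$$

The bounds (27) and (29) give $\tilde u\le C(d^2\xi/\tau)^{1/4}$ wherever $\omega_d\ne0$. Hence

$$\iint\tilde u|\omega_d|\le C\int_0^\infty\omega_0\,\tau^{-1/4}d\tau\le C\tau_1^{3/4}.$$

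Finally, $-\Phi_y$ and $B$ both increase with $d$, so that $|\tilde u_d|\le\partial_d(\tilde u+2\nu B/A)$. We integrate $\omega\tilde u_d$ by parts along the normals and use (25) for the other term. This yields

$$\iint\omega|\tilde u_d|\le C\int_0^\infty\omega_0\,d\tau+C\iint\tilde u|\omega_d|+Cke^{-k^2t^*/4}\le C\tau_1^{3/4}.$$

Since $\tau_1^{3/4}=q^{-9/8}$, (28) and (30) imply (23). □

## 6 The Cost of Heating

The conditions of the last two sections match, and they lead to the following solution of **(HP)**.

**Theorem 1** *Let the assumptions of Section 1 hold, let $t^*$ and the data be fixed, and let $M$ and $R$ be given by (4).*

(i) *As $q\to\infty$,*

$$\inf_{\mathcal W_q}\max_{\overline Q}T\sim M,\qquad \inf_{\mathcal W_q}\|w\|_{L^\infty(\Sigma)}\sim R,\qquad \inf_{\mathcal W_q}\|w_t\|_{L^\infty(\Sigma)}\sim\frac R{t^*}.$$

*Linear ramps approach all three values simultaneously: for each $c>1$ and large $q$, the control $w=w_0+c^2Rt/t^*$ lies in $\mathcal W_q$ and gives $\max T\le(c+o(1))M$.*

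(ii) *For $1\le p<\infty$, as $q\to\infty$,*

$$\frac1{2e}-o(1)\ \le\ \frac{q^2}{4(t^*)^2|\Gamma|\,R^p}\ \inf_{\mathcal W_q}\|w\|^p_{L^p(\Sigma)}\ \le\ 5+o(1).$$

*In particular, the least $L^p$-norm has the exact order $q^{3-2/p}e^{q^2/(2t^*)}$.*

(iii) *The function $T^*(x)=\sup_{w\in\mathcal W}\max_{0\le t\le t^*}T(x,t)$ is locally bounded in $\Omega$, and*

$$\limsup_{d(x)\to0}\ d(x)\sqrt{\log(1/d(x))}\;T^*(x)=\sqrt{t^*}.$$

**Proof:** (i) Let $w\in\mathcal W_q$ with $q$ large. The integral in (18) is positive, so $\max T>M/\alpha$ and $\max w>\theta R/\alpha^2$. Also $t^*\max|w_t|\ge\max w-\max w_0$. Letting $\alpha,\theta\to1$ gives the three lower bounds.

For the ramp, choose $\mu\in(0,1/3)$ with $(1+\mu)/(1-\mu)^2<c$. For large $q$, the inequality $ct/t^*\ge e^{-2\mu k^2(t^*-t)}$ holds at $t=q^{-5}$ and at $t=t^*$. By convexity it holds in between. Thus (22) is satisfied, and the ramp lies in $\mathcal W_q$.

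To bound its temperature, fix $\delta$ in Proposition 3 and define $\epsilon$ by

$$P'(\epsilon)/P(\epsilon)^2=c^2R/\sqrt{t^*}.$$

For large $q$, we have $\epsilon<D/2$ and (10) holds. By (9), $P'(\epsilon)^2\sim\frac12\log R\sim k^2t^*$, and hence $1/P(\epsilon)\sim cM/\sqrt{t^*}$. Therefore

$$\max T\le(1+\delta)\sqrt{1+\delta/t^*}\,(c+o(1))M .$$

Since $\delta$ and $c>1$ are arbitrary, (i) follows.

(ii) We insert Young's inequality $(s-\theta)_+\le\theta^{1-p}s^p/p$ in (18), take $\alpha=e^{1/(2p)}$, and let $\theta\to1$. This gives the lower bound.

For the upper bound, let $\mu=1/(4p)$. Then

$$\Big(\frac{1+\mu}{(1-\mu)^2}\Big)^p\le\frac{16}9\,e^{1/4}<\frac52,$$

so Proposition 6 applies with $c^p=5/2$. Choose a smooth function $0\le\chi\le1$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. The control

$$w=w_0+cR\,\chi(q^5t)\,e^{-2\mu k^2(t^*-t)}$$

belongs to $\mathcal W_q$ for large $q$. It satisfies

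$$\|w\|_{L^p(\Sigma)}^p\le(1+o(1))\frac{c^pR^p|\Gamma|}{2\mu pk^2}=(5+o(1))\frac{R^p|\Gamma|}{k^2}.$$

(iii) Local boundedness and the inequality "$\le$" follow from Proposition 3 with $\epsilon=0$.

Suppose that the upper limit were smaller than $c_0\sqrt{t^*}$ for some $c_0<1$. Take a ramp from (i) with $T\le2M$, and split $\Omega$ at $d=1/M$. By (5),

$$|\Gamma|q\le C+\int_\Omega T(x,t^*)\,dx\le C+2c_0|\Gamma|\sqrt{t^*\log M}=(c_0+o(1))|\Gamma|q .$$

This is impossible for large $q$. □

**Remarks:**

- By (iii), the final temperature cannot approximate in $L^1(\Omega)$ any target that exceeds $T^*$ on a set of positive measure. Thus approximate boundary controllability by controls in $\mathcal W$ fails for every $t^*$.
- Also by (iii), a large ceiling $T\le K$ can be active only within distance $(1+o(1))\sqrt{t^*}/(K\sqrt{\log K})$ of $\Gamma$, as $K\to\infty$.
- For finite $p$ we have not shown that the quotient in (ii) converges. The exact constants in (i) concern the three supremum norms only.

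## References

[1] G. Bluman, S. Kumei, On the remarkable nonlinear diffusion equation $(\partial/\partial x)[a(u+b)^{-2}(\partial u/\partial x)]-\partial u/\partial t=0$, J. Math. Phys. **21** (1980), 1019–1023.

[2] M. Bonforte, J. L. Vázquez, Positivity, local smoothing, and Harnack inequalities for very fast diffusion equations, Adv. Math. **223** (2010), 529–578.

[3] P. Colli, G. Marinoschi, E. Rocca, Sharp interface control in a Penrose–Fife model, arXiv:1403.4446.

[4] H. E. Daniels, Sequential tests constructed from images, Ann. Statist. **10** (1982), 394–400.

[5] J. I. Díaz, Á. M. Ramos, Some results about the approximate controllability property for quasilinear diffusion equations, C. R. Acad. Sci. Paris Sér. I **324** (1997).

[6] W. Horn, J. Sokolowski, J. Sprekels, Control problems with state constraints for the Penrose–Fife phase-field model, Preprint, 1995.

[7] W. Horn, J. Sprekels, S. Zheng, Global existence of smooth solutions to the Penrose–Fife model for Ising ferromagnets, Adv. Math. Sci. Appl. **6** (1996), 227–241.

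[8] T. Jin, X. Tu, J. Xiong, Z. Zheng, Optimal regularity and fine asymptotics for very fast diffusion equations in bounded domains, arXiv:2608.28984.

[9] O. A. Ladyženskaja, V. A. Solonnikov, N. N. Ural'ceva, *Linear and Quasilinear Equations of Parabolic Type*, Amer. Math. Soc., Providence 1968.

[10] O. Penrose, P. C. Fife, Thermodynamically consistent models of phase-field type for the kinetics of phase transitions, Physica D **43** (1990), 44–62.

[11] S. Sakaguchi, Interaction between fast diffusion and geometry of domain, Kodai Math. J. **37** (2014), 680–701.

[12] G. Schimperna, A. Segatti, S. Zelik, Asymptotic uniform boundedness of energy solutions to the Penrose–Fife model, arXiv:1108.1729.

[13] J. Sprekels, S. Zheng, Global smooth solutions to a thermodynamically consistent model of phase-field type in higher space dimensions, J. Math. Anal. Appl. **176** (1993), 200–223.

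[14] J. Sprekels, S. Zheng, Optimal control problems for a thermodynamically consistent model of phase-field type for phase transitions, Adv. Math. Sci. Appl. **1** (1992), 113–125.

[15] M. L. Storm, Heat conduction in simple metals, J. Appl. Phys. **22** (1951), 940–951.

[16] J. L. Vázquez, *The Porous Medium Equation*, Oxford University Press, Oxford 2007.

[17] M. Winkler, Boundary behavior in strongly degenerate parabolic equations, Acta Math. Univ. Comenianae **72** (2003), 129–139.
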